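# The Optimal Rate of Decentralized Differentially Private Learning with One Release per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that train a model together often read their records without replacement, so that each record affects only one noisy message and no privacy loss accumulates. For convex losses, Jin, He and Dai report excess empirical risk $O(1/\sqrt n)$ for a decentralized algorithm of this kind. This work determines how far any such algorithm can go. For $n$ samples divided at random among $M\ge2$ nodes, dimension $\log n\lesssim d\lesssim n/M$ and constant privacy level $\epsilon$, the minimax excess empirical risk is

$$\widetilde\Theta\big((Md)^{1/4}\,n^{-3/4}\big).$$

This is the geometric mean of $1/\sqrt n$ and the rate $\sqrt{Md}/n$ available when samples may be reused. The dependence on $\epsilon$ is also determined. The lower bound allows unlimited local computation, message length and number of rounds. The matching algorithm needs no smoothness, and each node speaks once.

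## I. Introduction

Hospitals or devices that learn a common model without a trusted server must make their messages differentially private. A simple way to do this is to spend a fresh batch of records on each message and then discard the batch. By parallel composition [2], the whole conversation is then as private as one message.

Jin, He and Dai [1] use this principle for decentralized stochastic gradient descent (SGD). A node takes noiseless local steps on samples drawn without replacement, merges the result into a public model with added noise, and resets its local model. Building on Shamir [3], they report excess empirical risk $O(1/\sqrt n)$ for convex losses, with the other parameters fixed. Later algorithms with disjoint batches target the population risk, and their bounds also contain a term $1/\sqrt n$ [4]–[6].

For the empirical risk, this term is not a statistical necessity. A single curator attains $\widetilde O(\sqrt d/(\epsilon n))$ [7]. Lowy and Razaviyayn [5] attain $\widetilde O(\sqrt{Md}/(\epsilon n))$ with $M$ nodes that reuse their samples, and prove a matching lower bound for a broad class of protocols. This leaves a quadratic gap for protocols that do not reuse samples.

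Other lower bounds do not close this gap. The separations between sequential and full interaction in [8], [9] concern combinatorial problems with one record per user. Lower bounds for convex optimization restrict adaptivity [10], communication [11], or gradient queries [12].

In this work the gap is closed up to logarithmic factors, and neither of its endpoints is the answer. In logarithmic dimension, the optimal rate changes from about $n^{-1}$ with one node to about $n^{-3/4}$ with two, even for i.i.d. data.

Several tools come from earlier work. The lower bound uses disjointly supported convex bumps as in Feldman [13] and a hidden pointer in the spirit of [8]. It also uses the fingerprinting and Fisher information method [14]–[16]. The algorithm uses gradient corrections as in SVRG and DANE [17], [18], recursive gradient estimates [19], [20], accuracy certificates [21], and the fact that privacy implies generalization [22].

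Section II fixes notation and Section III defines the protocols. Section IV presents the lower bounds and Section V the algorithm. Section VI compares the rates, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries and Notations

### A. Empirical Risk Minimization

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. Each loss $f(\cdot,z)$ is convex on $\mathcal W$, with a fixed choice of subgradients satisfying $\|\nabla f(w,z)\|\le L$. It is $\mu$-smooth if its gradient is $\mu$-Lipschitz. We take $L=R=1$. In general, all risk bounds are multiplied by $LR$.

For a multiset $\mathcal S$ of $n$ samples, write

$$F(w)=\frac1n\sum_{z\in\mathcal S}f(w,z),\qquad w^*\in\arg\min_{\mathcal W}F,\qquad \Delta(w)=F(w)-F(w^*).$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Differential Privacy

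**Definition 1.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all sequences $X,X'$ that differ in one entry.

Integrating over level sets gives, for every $\psi$ with values in $[0,K]$,

$$\mathbb E\psi(\mathcal A(X))\le e^\epsilon\,\mathbb E\psi(\mathcal A(X'))+\delta K.\tag{1}$$

**Lemma 1** ([23]). Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $D$ is $\rho$-zero-concentrated DP (zCDP) with $\rho=D^2/(2\sigma^2)$. These parameters add under adaptive composition. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

## III. Problem Formulation

There are $M\ge2$ nodes with $m=n/M$ samples each. As in the without-replacement analysis of [3], the dataset $\mathcal S$ is arbitrary and its order $z_1,\dots,z_n$ is uniformly random. Node 1 holds the first $m$ samples, node 2 the next $m$, and so on. Expectations include this random order, whereas privacy must hold for every order.

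**Definition 2.** An $(\epsilon,\delta)$ *single-release protocol* starts with public randomness $Y_0$. In round $t$, the transcript $Y_{<t}$ selects a node and a nonempty batch of its unused samples. The node publishes $Y_t$, computed from $Y_{<t}$, the batch and fresh randomness. For each value of $Y_{<t}$, this computation is $(\epsilon,\delta)$-DP in the batch. The batch is never used again. The output $\hat w\in\mathcal W$ is a function of the full transcript $Y$.

Within a round, the node may inspect its batch completely and process it any number of times.

The algorithm of [1] has this form when its choices between local and global updates depend only on public information and independent coins. A batch consists of the samples that a node reads between two of its global updates. This is the case covered by the sensitivity argument of [1, Lemma 4], which compares two runs with the same schedule. A controller trained on private losses falls outside both that argument and Definition 2.

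The goal is to minimize $\sup_{\mathcal S}\mathbb E\Delta(\hat w)$. The answer is expressed through

$$\alpha=\frac{(Md)^{1/4}}{n^{3/4}},\qquad \Psi=\alpha+\min\Big\{\frac{\alpha}{\sqrt\epsilon},\ \frac{\sqrt d}{\epsilon m}\Big\}.\tag{2}$$

Both bounds use the scale $s_*=n\sqrt{d/m}/\epsilon$, which satisfies

$$\frac{\sqrt{s_*}}n=\frac1\epsilon\sqrt{\frac d{ms_*}}=\frac\alpha{\sqrt\epsilon}.\tag{3}$$

The first entry attains the minimum in (2) exactly when $s_*\ge m$.

## IV. Lower Bounds for Single-Release Protocols

The hard dataset contains a key and a large table. The key is encoded in a sum over all samples and stays unpredictable until most of them have been used. It selects the table entry that determines the minimizer. Early releases do not know which entry matters, and privacy prevents them from describing the whole table. Late releases may know the key, but they have too few samples left to determine the entry.

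The following lemma bounds what one release can reveal. It is a variant of the Fisher information inequality in [15].

**Lemma 2.** Let $X_1,\dots,X_N$ be i.i.d. on a finite set, and let $Y$ be an $(\epsilon,\delta)$-DP function of them, with $\epsilon\le1$. Let $U$ be a vector-valued map with $\mathbb EU(X_1)=0$. Suppose that $\mathbb E|\langle u,U(X_1)\rangle|\le K_1\|u\|$ for all $u$, and that $|\langle U(x),U(x')\rangle|\le K_2$ for all $x,x'$. Then

$$\mathbb E\Big\|\mathbb E\Big[\sum_iU(X_i)\,\Big|\,Y\Big]\Big\|^2\le4N^2(\epsilon^2K_1^2+\delta K_2).$$

*Proof.* See Appendix A.

**Theorem 1.** Let $n$ exceed an absolute constant. Suppose that $M\ge2$, $\epsilon\le1$, $\delta\le n^{-2}$ and $3\log_2n\le d\le\epsilon^2m$. There is a convex, $1$-Lipschitz, $(\sqrt d/\ln n)$-smooth loss on a cube of diameter $1$ such that every $(\epsilon,\delta)$ single-release protocol satisfies

$$\sup_{\mathcal S}\mathbb E\Delta(\hat w)\ge\frac{c\,\Psi}{\ln^3n}.$$

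*Proof.* See Appendix B.

**Remark 1.** The nodes of [1] also hold private local models. The lower bound $c\alpha/\ln^3n$ still holds if $\hat w$ may depend, without any privacy constraint, on the unused samples of one node. It therefore covers the final local models. This is proved at the end of Appendix B.

The exponent $3/4$ does not require a worst-case dataset.

**Theorem 2.** There is an absolute constant $C_1$ with the following property. Let $n$ be sufficiently large, $M\ge2$, $\epsilon\le1$, $\delta\le n^{-C_1}$ and $C_1\ln n\le d\le n$. There are a loss with the properties in Theorem 1 and a known distribution such that, on i.i.d. samples, every $(\epsilon,\delta)$ single-release protocol satisfies

$$\mathbb E\Delta(\hat w)\ge\frac{c\,d^{1/4}}{n^{3/4}\ln^3n}.$$

*Proof.* See Appendix C.

## V. Certificate-Based Decentralized Private Learning

For a finitely supported probability measure $\pi$ on $\mathcal W$, define

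$$\ell_z^\pi(w)=\mathbb E_{x\sim\pi}\big[f(x,z)+\langle\nabla f(x,z),w-x\rangle\big],\qquad h_z^\pi=f(\cdot,z)-\ell_z^\pi.$$

The function $\ell_z^\pi$ is affine, and convexity gives $0\le h^\pi_z\le2$. Write $\ell^\pi,h^\pi$ for the averages over $\mathcal S$. The measure $\pi$ is a good certificate if $h^\pi$ is small at all near-optimal points.

Each sample contributes its affine part to a public sum before it is discarded. The remainder $h^\pi$ is estimated from later samples. Since the remainder is nonnegative, privacy bounds its estimation error *relative* to its size. A good certificate can thus be used to find a better one.

**Phases.** Fix an integer $s\in[m,n/2]$ and a privacy level $\theta$. The positions are cut into consecutive phases $I_1,\dots,I_P$ of sizes $n_t$. Let $u_t$ be the number of positions after phase $t$, with $u_0=n$. While $u_{t-1}>s$, take

$$n_t=\min\{\max(1,n-u_{t-1}),\ \lceil u_{t-1}/2\rceil\}.$$

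The last phase takes all remaining positions. The sizes first double and then halve, so $P=O(\ln n)$.

A *piece* is a nonempty intersection of a phase with the positions of one node. Phase $t$ has $J_t\le n_t/m+2$ pieces. Set

$$\kappa_t=1-\frac{u_t}n,\qquad\theta_t=\theta\sqrt{\frac{u_{P-1}}{u_{t-1}}},\qquad\lambda=\ln\frac n\delta,\qquad\sigma_t=\frac{20\sqrt\lambda}{\theta_t}.$$

---

**Algorithm 1: Certificate-Based Private Learning**

1. Fix $w_0\in\mathcal W$. Let $\pi_0=\pi_1$ be the point mass at $w_0$, and let $c_0=0$.
2. For $t=1,\dots,P$, visit the pieces $Q$ of $I_t$ in order.
   - For each $j\in\{t-1,t\}$, the piece publishes $\sum_{i\in Q}\nabla\ell^{\pi_j}_{z_i}+\mathcal N(0,\sigma_t^2I)$.
   - It then performs its part of $\mathrm{Descent}(t,\pi_{t-1},c_{t-1})$.
3. At the end of phase $t$, let $\pi_{t+1}$ be the result of the descent. Let $g_{t,j}$ be the total of the published sums for $\pi_j$, divided by $n_t$. Set
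$$c_t=\sum_{j\le t}(\kappa_jg_{j,j}-\kappa_{j-1}g_{j,j-1})+(1-\kappa_t)g_{t,t}.$$
4. If $s=m$, then $I_P$ lies in the last node, which also runs $\mathrm{Descent}(P,\pi_P,c_P)$.
5. Output the mean of the measure returned by the last descent.

---

**Algorithm 2: $\mathrm{Descent}(t,\pi,v)$**

1. Set $T=\lceil m(2+\|v\|)\rceil^2$, $\eta=1/(T\sigma_t\sqrt{2J_td})$ and $w=w_0$.
2. Each piece $Q$ of $I_t$ in turn performs and publishes $T$ projected steps
$$w\leftarrow\Pi_{\mathcal W}\Big(w-\eta\Big[\sum_{i\in Q}\big(\nabla h^\pi_{z_i}(w)+v\big)+\mathcal N(0,T\sigma_t^2I)\Big]\Big).$$
3. Return the measure that gives mass $|Q|/(n_tT)$ to each of the $T$ query points of each piece $Q$.

---

**Lemma 3.** Let $\theta\le1/12$ and $\delta_0=\min\{\delta,n^{-3}\}$. Algorithm 1 is a $(\theta,\delta_0)$ single-release protocol with $M$ rounds. Moreover, fix $\mathcal S$, let $\psi(Y,z)\in[0,2]$, and let $\bar\psi(Y)$ be its average over $z\in\mathcal S$. For every $i\in I_t$,

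$$\big|\mathbb E\psi(Y,z_i)-\mathbb E\bar\psi(Y)\big|\le12\theta_t\,\mathbb E\bar\psi(Y)+12\delta_0.$$

*Proof.* See Appendix D.

**Theorem 3.** Let $M\ge2$, $d\ge1$, $0<\epsilon\le1$ and $0<\delta<1$. For suitable $s$ and $\theta$, Algorithm 1 is an $(\epsilon,\delta)$ single-release protocol. For every convex $1$-Lipschitz loss and every $\mathcal S$, it satisfies

$$\mathbb E\Delta(\hat w)\le C\ln^2n\,\sqrt{\ln(n/\delta)}\,\Big(\Psi+\frac{\sqrt{Md}}{\epsilon n}\Big).$$

*Proof.* See Appendix E.

**Remark 2.** If $d\le\epsilon^2m$, the last term is at most $\Psi$. Hence $\Psi$ is the minimax rate throughout the range of Theorem 1, up to factors polylogarithmic in $n/\delta$. If $d>\epsilon^2m$, the last term dominates, and Algorithm 1 matches the rate attained with reuse in [5]. Conditioning on $\mathcal S$ shows that Theorem 3 also holds for i.i.d. data.

## VI. Comparison of the Rates

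Logarithmic factors are omitted in this section, and the parameters lie in the range of Theorem 1.

### A. The Impact of the Privacy Level

For a constant number of nodes, the rate is $d^{1/4}n^{-3/4}+\sqrt d/(\epsilon n)$. It is therefore the same for all $\epsilon$ between $(d/n)^{1/4}$ and $1$.

For $M\ge(\epsilon^2n/d)^{1/3}$, the rate is $\alpha/\sqrt\epsilon$. This is the geometric mean of $1/\sqrt n$ and $\sqrt{Md}/(\epsilon n)$.

### B. The Impact of the Number of Nodes

At constant $\epsilon$, the rate grows as $M^{1/4}$ and reaches $1/\sqrt n$ when each node holds about $d$ samples. The table shows that the exponent $3/4$ disappears if any one of the three constraints is removed.

| Setting | Excess empirical risk |
|---|---|
| No privacy | $0$ |
| One node, one release [7] | $\sqrt d/n$ |
| $M$ nodes, samples reused [5] | $\sqrt{Md}/n$ |
| **$M\ge2$ nodes, one release per sample** | $(Md)^{1/4}/n^{3/4}$ |

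## VII. Conclusions and Future Works

The minimax empirical risk of decentralized private learning with one release per sample has been determined up to logarithmic factors. When the nodes hold many more samples than the dimension, it is polynomially better than $1/\sqrt n$ and polynomially worse than the rate with reuse.

Algorithm 1 publishes all its iterates, and it is open whether one vector per node suffices. The exact rates for strongly convex losses, for sublogarithmic dimension, and for i.i.d. data with growing $M$ are also not settled here.

## Appendix A: Proof of Lemma 2

Let $U_i=U(X_i)$ and $G(Y)=\mathbb E[\sum_iU_i\mid Y]$. Choose a version of $G$ in the convex hull of the possible sums, so that $|\langle G,U(x)\rangle|\le NK_2$ for all $x$.

Let $Y'$ be the output after $X_i$ is replaced by an independent copy. Put $\psi=\langle G(Y),U_i\rangle$ and $\psi'=\langle G(Y'),U_i\rangle$. Since $Y'$ is independent of $X_i$ and distributed as $Y$, we have $\mathbb E\psi'=0$ and $\mathbb E|\psi'|\le K_1\mathbb E\|G\|$. Applying (1) to the positive and negative parts gives

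$$\mathbb E\psi\le\sinh(\epsilon)\,\mathbb E|\psi'|+2\delta NK_2\le2\epsilon K_1\mathbb E\|G\|+2\delta NK_2.$$

Summing over $i$,

$$\mathbb E\|G\|^2\le2\epsilon NK_1\mathbb E\|G\|+2\delta N^2K_2\le\tfrac12\mathbb E\|G\|^2+2N^2(\epsilon^2K_1^2+\delta K_2).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

We construct a random exchangeable dataset and bound the average risk. Some realization of $\mathcal S$ then satisfies the bound.

### Step 1: The loss and the data

Set

$$r=\lceil2\log_2n\rceil,\quad k=\Big\lfloor\frac d{r+1}\Big\rfloor,\quad s=\Big\lceil\frac{\max(m,s_*)}{32}\Big\rceil,\quad\nu=\sqrt{\frac{rs}k},\quad q=\frac\nu n.$$

The hypotheses give $s_*\le n$ and $d\le m\le n/2$. For large $n$, it follows that

$$s\ge n^{2/3}/32,\qquad s+m\le\min\{0.54n,\,33s\},\qquad\nu\ge r/6,\qquad kq\le1.$$

Choose an integer $B\in[\sqrt s/(20r),\sqrt s/(10r)]$ with the parity of $n$. Let

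$$a=\frac1{4d},\qquad b=\frac{aB}{36\nu}\le\frac1{1440\,r^2\sqrt d}.$$

The domain is $\mathcal W=[-1,1]^d/(2\sqrt d)$. Divide the first $k(r+1)$ coordinates of $2\sqrt d\,w$ into blocks $(x_l,y_l)\in[-1,1]^r\times[-1,1]$, for $l=1,\dots,k$.

Let $V=\{\pm1\}^r$. A sample is $z=(A,\tau,\sigma)$, where $A\in V^k$, $\tau\in\{0,\dots,k\}$ and $\sigma\in\{\pm1\}^V$. Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Define

$$f(w,z)=-a\sum_{l=1}^k\langle A_l,x_l\rangle+b\,\mathbf 1\{\tau\ge1\}\sum_{j\in V}\varphi\big(3\langle j,x_\tau\rangle-3r+2+\sigma_jy_\tau\big).$$

This function is convex and continuously differentiable. For $j\ne j'$, we have $\langle j+j',x_\tau\rangle\le2r-2$, so the two corresponding arguments of $\varphi$ have sum at most $0$. Thus at most one argument is positive at any point of $\mathcal W$. It follows that

$$\|\nabla f\|\le2a\sqrt{dkr}+2b\sqrt{d(9r+1)}\le1,\qquad\mu\le4bd(9r+1)\le\sqrt d/\ln n.$$

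The dataset is drawn in two independent parts.

- **Keys.** Draw $v_1,\dots,v_k$ independently and uniformly from $V$. Independently for each block $l$ and coordinate $e\le r$, draw $(A_{i,l,e})_{i\le n}$ uniformly among the sign sequences with sum $Bv_{l,e}$.
- **Tables.** Draw $p_{l,j}$ independently and uniformly from $[-\gamma,\gamma]$, with $\gamma$ defined below. Given $p$, the pairs $(\tau_i,\sigma_i)$ are i.i.d. Each value $\tau_i=l\ge1$ has probability $q$, and in that case the $\sigma_{i,j}$ are independent signs with means $p_{l,j}$. If $\tau_i=0$, all the signs are $+1$.

Here

$$J^2=71+\min\{q(s+m),\ 4\epsilon^2q^2m(s+m)\},\qquad\gamma=\frac1{50J}.\tag{4}$$

Thus $\gamma\le1/400$, and $J\le0.75\sqrt\nu$ for large $n$.

### Step 2: Reduction to predicting signs

Let $N_l=|\{i:\tau_i=l\}|$ and $T_l=\sum_{i:\tau_i=l}\sigma_{i,v_l}$. The function $nF$ is a sum of functions $\Phi_l(x_l,y_l)$ of separate blocks.

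At $x_l=v_l$, the sum over $j$ for sample $i$ equals $3/2+\sigma_{i,v_l}y_l$. At a general point, keep only the term $j=v_l$ and use $\varphi(t)\ge t-1/2$. This gives

$$\Phi_l(x_l,y_l)-\Phi_l(v_l,-\operatorname{sign}T_l)\ge(aB-3bN_l)(r-\langle v_l,x_l\rangle)+b(|T_l|+y_lT_l).$$

The first term on the right is nonnegative unless $N_l>12\nu$. By the Chernoff bound, that event has probability at most $2^{-12\nu}\le n^{-4}$. The excess of a block over its minimum is always nonnegative. Writing $y_l$ for the coordinates of the output, we obtain

$$\mathbb E\Delta(\hat w)\ge\frac bn\sum_{l=1}^k\Big(\mathbb E\big[|T_l|+y_lT_l\big]-2n^{-3}\Big).\tag{5}$$

### Step 3: The keys stay hidden

Let $A^-=(A_1,\dots,A_{n-s})$. We claim that

$$\mathbb E\max_{j\in V}\Pr[v_l=j\mid A^-]\le e\,2^{-r}.\tag{6}$$

Consider one key bit. Its sign sequence can be generated by giving $B$ uniformly chosen positions the value of the bit and filling the other $N=n-B$ positions with a uniformly random balanced sequence. By exchangeability, the number of plus signs in the prefix is a sufficient statistic.

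Condition on the $B$ special positions. Under the two values of the bit, this number is distributed as $X$ and $X+B'$, where $B'\le B$ and $X$ is hypergeometric. Let $s'\in[s/2,s]$ be the number of ordinary positions outside the prefix. The bounds $\binom ti\le2^t/\sqrt t$ and $\binom N{N/2}\ge2^N/\sqrt{2N}$ give

$$\max_x\Pr[X=x]=\max_i\frac{\binom{s'}i\binom{N-s'}{N/2-i}}{\binom N{N/2}}\le\sqrt{\frac{2N}{s'(N-s')}}\le\sqrt{\frac8s}.$$

The hypergeometric law is unimodal, so its total variation distance from its unit shift equals its largest point mass. The two laws of the prefix are therefore within $B\sqrt{8/s}\le1/r$. Each bit can be guessed with probability at most $(1+1/r)/2$. Independence across the $r$ bits proves (6).

### Step 4: Information about the selected entries

Given $\mathcal S$ and everything read so far, the unused samples are uniformly arranged among the unused positions. We may therefore assume that the batches are consecutive intervals of $z_1,\dots,z_n$, with adaptively chosen lengths $n_t\le m$. By adding rounds with constant messages, we may also assume that every sample is used.

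Let $\mathcal K=(p,v,A_1,\dots,A_n)$ and

$$U_{i,l,j}=\mathbf 1\{\tau_i=l\}(\sigma_{i,j}-p_{l,j}),\qquad G_l=\mathbb E\Big[\sum_iU_{i,l,v_l}\,\Big|\,Y,\mathcal K\Big].$$

We claim that

$$\frac1k\sum_l\mathbb EG_l^2\le J^2.\tag{7}$$

Let $G^t_{l,j}$ be the conditional expectation, given $(Y_{\le t},\mathcal K)$, of the sum of $U_{i,l,j}$ over batch $t$. Under this conditioning, later messages are independent of batch $t$. Hence $G_l=\sum_tG^t_{l,v_l}$. The summands are martingale differences, so their second moments add. Call a round *early* if its batch ends by position $n-s$, and *late* otherwise. The past transcript determines which case occurs.

**Early rounds.** Fix $l$ and condition on $(Y_{<t},\mathcal K)$. The coordinates of $(U_{i,l,j})_{j\in V}$ are centered and uncorrelated, with variance at most $1$. Lemma 2 applies with $K_1=1$ and $K_2=4\cdot2^r$. The quantities

$$\mathcal I_{l,j}=\mathbb E\Big[\sum_{t\text{ early}}(G^t_{l,j})^2\,\Big|\,\mathcal K\Big]$$

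therefore satisfy $\sum_j\mathcal I_{l,j}\le(4+16\delta2^r)n^2$. They depend on $\mathcal K$ only through $(p,A^-)$, and $p$ is independent of $(v,A^-)$. By (6),

$$\mathbb E\,\mathcal I_{l,v_l}\le e\,2^{-r}(4+16\delta2^r)n^2\le55.$$

**Late rounds.** These contain at most $s+m$ samples in total. By Jensen's inequality, they contribute at most $q(s+m)$ to each $\mathbb EG_l^2$.

Alternatively, apply Lemma 2 to the vector $(U_{i,l,v_l})_{l\le k}$. At most one coordinate is nonzero, and each has expected absolute value at most $q$. We may therefore take $K_1=q\sqrt k$ and $K_2=4$. Since $\sum_{t\text{ late}}n_t^2\le m(s+m)$, the contribution averaged over $l$ is at most $4\epsilon^2q^2m(s+m)+16$. This proves (7).

### Step 5: The prediction error

Write $p_l=p_{l,v_l}$, so that

$$T_l=\sum_iU_{i,l,v_l}+\nu p_l+(N_l-\nu)p_l.$$

The expected product of $y_l$ with the first term has magnitude at most $\mathbb E|G_l|$. For the last term, the magnitude is at most $\gamma\sqrt\nu$.

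For the middle term, fix $v$ and the $A_i$, and let $g(p)=\mathbb E[y_l\mid\mathcal K]$. Differentiating the likelihood gives

$$\frac{\partial g}{\partial p_l}=\frac{\mathbb E[y_lG_l\mid\mathcal K]}{1-p_l^2}.$$

Integration by parts over $[-\gamma,\gamma]$ then yields

$$|\mathbb E[p_ly_l]|=\Big|\mathbb E\Big[\frac{\gamma^2-p_l^2}2\,\frac{\partial g}{\partial p_l}\Big]\Big|\le\frac{\gamma^2}2\,\mathbb E|G_l|.$$

Together with (7) and (4), these bounds give

$$\frac1k\sum_l\mathbb E[y_lT_l]\ge-J-\gamma\sqrt\nu-\frac{\nu\gamma^2J}2\ge-0.7525\sqrt\nu-0.01\,\nu\gamma.\tag{8}$$

We now bound $\mathbb E|T_l|$ in two ways. Jensen's inequality gives $\mathbb E|T_l|\ge\nu\,\mathbb E|p_l|=\nu\gamma/2$.

Next, given $\mathcal K$, the variable $T_l$ is a sum of i.i.d. variables in $[-1,1]$, with total variance at least $\nu(1-\gamma^2)$. By [24], a sum of independent centered variables $\xi_i$ is within Wasserstein distance $\sum\mathbb E|\xi_i|^3/\sum\mathbb E\xi_i^2$ of the centered Gaussian with the same variance. Here that ratio is at most $2$. Shifting a centered Gaussian cannot decrease its absolute mean. Thus, for large $n$,

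$$\mathbb E|T_l|\ge\sqrt{2\nu(1-\gamma^2)/\pi}-2\ge0.79\sqrt\nu.\tag{9}$$

Give weight $0.96$ to (9) and weight $0.04$ to the Jensen bound, and add (8). The result is

$$\frac1k\sum_l\mathbb E\big[|T_l|+y_lT_l\big]\ge0.01\,\nu\gamma.$$

### Step 6: The rate

Since $\nu\gamma\ge c\sqrt\nu$, the term $2n^{-3}$ in (5) is negligible. Also $bk\nu/n\ge c\sqrt s/(r^2n)$ and $q\le Cr\sqrt{s/d}/n$. Hence

$$\mathbb E\Delta(\hat w)\ge\frac{c\sqrt s}{r^2nJ}\ge\frac c{r^3}\min\Bigg\{\frac{\sqrt s}n,\ \max\Bigg\{\Big(\frac{\sqrt d}{n\sqrt s}\Big)^{1/2},\ \frac1\epsilon\sqrt{\frac d{ms}}\Bigg\}\Bigg\}.$$

If $s_*\ge m$, then $s\asymp s_*$. By (3), the minimum is at least $c\alpha/\sqrt\epsilon\ge c\Psi$.

If $s_*<m$, then $s\asymp m$, and the two entries of the maximum have orders $\alpha$ and $\sqrt d/(\epsilon m)$. Both of these are at most $\sqrt{s_*}/n\le\sqrt m/n$. The minimum is again at least $c\Psi$. $\blacksquare$

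**Proof of Remark 1.** The protocol is also $(1,\delta)$-DP, so use the construction with $\epsilon=1$. Treat the non-private computation as the last round. It is late and contributes at most $qm$ to each $\mathbb EG_l^2$. Add $qm$ to the second entry of the minimum in (4).

If $s_*<m$, the unchanged first entry gives the claimed bound. If $s_*\ge m$, then $qm\le Cq\sqrt{ms}\le Cr$. Hence $J\le Cr$, and the bound follows from (3). $\blacksquare$

## Appendix C: Proof of Theorem 2

Modify Appendix B by taking $s=\lceil n/32\rceil$ and $p=0$, and by making all entries of the $A_i$ independent uniform signs. The samples are now i.i.d. Define each key bit as the sign of its sum over all $n$ samples, with ties counted as positive.

By the central limit theorem, a prefix sum has magnitude at most $\sqrt s$ with probability at least $c$. On that event, both values of the key bit have conditional probability at least $c$. A bit can therefore be guessed from $A^-$ with probability at most some absolute constant $\chi\in(1/2,1)$.

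Take $r=\lceil2\ln n/\ln(1/\chi)\rceil$ and $B=\sqrt s/(20r)$. Choose $C_1$ so that $\delta2^r\le1$ and $d\ge r+1$. Define $k,\nu,q,a,b$ as before. The bounds $\nu\ge r/6$ and $kq\le1$ still hold.

The right side of (6) becomes $\chi^r\le n^{-2}$. The early rounds then contribute at most $20$ to $\mathbb EG_l^2$, and the late rounds at most $0.54\nu$. With (9), this gives

$$\mathbb E[|T_l|+y_lT_l]\ge0.04\sqrt\nu.$$

Step 2 applies to a block whenever its $r$ sums all have magnitude at least $B$. This fails with probability at most $r(B+1)/\sqrt n\le0.01$. Since $T_l$ is independent of the $A_i$, discarding that event costs at most $0.02\,\mathbb E|T_l|\le0.02\sqrt\nu$. Finally, $\nu\le Cr\sqrt{n/d}$, so

$$\mathbb E\Delta(\hat w)\ge\frac{c\,bk\sqrt\nu}n\ge\frac{c\sqrt s}{r^2n\sqrt\nu}\ge\frac{c\,d^{1/4}}{n^{3/4}\ln^3n}.\qquad\blacksquare$$

## Appendix D: Proof of Lemma 3

Given the past transcript, a sample in $I_t$ enters two sums of sensitivity $2$ and at most two descents. Each descent has $T$ steps of sensitivity $4$ and noise variance $T\sigma_t^2$. By Lemma 1, the total zCDP parameter for this position is at most $20/\sigma_t^2$. Since $\ln(1/\delta_0)\le3\lambda$, the transcript is $(\theta_t,\delta_0)$-DP with respect to that position.

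The messages of each node are consecutive, and $\theta_t\le\theta$. They therefore form one $(\theta,\delta_0)$-DP release.

For the second claim, let $a_i=\mathbb E\psi(Y,z_i)$, so that $\bar a=\frac1n\sum_ia_i=\mathbb E\bar\psi(Y)$. Take $i\in I_t$ and $i'\in I_j$. Swapping these positions preserves the law of the order and changes two entries. Two applications of (1) give $a_i\le e^{\theta_t+\theta_j}a_{i'}+6\delta_0$, and the same holds with $i,i'$ exchanged. Thus

$$|a_i-a_{i'}|\le2(\theta_t+\theta_j)a_i+6\delta_0.$$

The average privacy level satisfies

$$\sum_j\frac{n_j}n\theta_j=\frac{\theta\sqrt{u_{P-1}}}n\sum_j\frac{u_{j-1}-u_j}{\sqrt{u_{j-1}}}\le2\theta_1\le2\theta_t.\tag{10}$$

Averaging over $i'$ gives $|a_i-\bar a|\le6\theta_ta_i+6\delta_0$. The claim follows from $a_i\le\bar a+|a_i-\bar a|$ and $6\theta_t\le1/2$. $\blacksquare$

## Appendix E: Proof of Theorem 3

Fix $\mathcal S$, and assume that $P\theta$ is below a sufficiently small absolute constant. A *public point* is a random point of $\mathcal W$ computed from $Y$, the fixed multiset $\mathcal S$ and independent coins. Define

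$$\Gamma(\pi)=\max_{w\in\mathcal W}\big[h^\pi(w)-2\Delta(w)\big]\in[0,2],\qquad\Gamma_t=\mathbb E\Gamma(\pi_t).$$

Every public point $x$ satisfies

$$\mathbb Eh^{\pi_t}(x)\le\Gamma_t+2\mathbb E\Delta(x).\tag{11}$$

The noise and sampling errors of phase $t$ are measured by

$$\zeta_t=\frac{\sqrt{J_td\lambda}}{\theta_tn_t},\qquad\rho_t=\frac1n\sqrt{\frac{u_{t-1}}{\kappa_t}}\quad(t<P),\qquad\rho_P=0.$$

The schedule satisfies $n_t\ge\kappa_tu_{t-1}/2$, $s/2\le u_{P-1}\le s$ and $\kappa_{P-1}\ge1/2$. For $1\le t<P$, it also satisfies $\kappa_{t+1}\le2\kappa_t$ and $u_t\ge u_{t-1}/3$. Put

$$\omega_t=\kappa_t\theta_t,\qquad V=\frac{\theta\sqrt s}n+\frac1\theta\sqrt{\frac{d\lambda}{ms}}.$$

Using $J_t\le n_t/m+2$ and $u_{t-1}\ge m/2$, we obtain

$$\kappa_t\zeta_t\le CV,\qquad\omega_t\rho_t\le V,\qquad\omega_{t+1}\le4\omega_t.\tag{12}$$

Since $\zeta_t\ge c/n$, terms of order $P\delta_0$ are absorbed into $\zeta_t$ below.

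### Step 1: The affine part

Let $e_t=c_t-\nabla\ell^{\pi_t}$. We claim that, for $1\le t\le P$ and every public point $x$,

$$|\mathbb E\langle e_t,x-w^*\rangle|\le C\beta_t+CP\theta\,\mathbb E\Delta(x),\tag{13}$$

where

$$\beta_t=\zeta_t+\rho_t+\theta_t\Gamma_t+\sum_{j\le t}\big(\kappa_j\zeta_j+\omega_j(\Gamma_j+\Gamma_{j-1})\big).$$

Use subscripts $[j]$ and $[>t]$ for averages over $I_j$ and over all phases after $t$. Put $\tilde h^\pi_{[j]}=h^\pi_{[j]}-h^\pi$. Without its Gaussian noise, $c_t$ is the gradient of the affine function

$$A_t=\sum_{j\le t}\big(\kappa_j\ell_{[j]}^{\pi_j}-\kappa_{j-1}\ell_{[j]}^{\pi_{j-1}}\big)+(1-\kappa_t)\ell_{[t]}^{\pi_t}.$$

Substitute $\ell^\pi_{[j]}=f_{[j]}-h^\pi-\tilde h^\pi_{[j]}$ in the sum. The terms $\kappa_jh^{\pi_j}$ telescope. Since $F=\sum_{j\le P}(\kappa_j-\kappa_{j-1})f_{[j]}$, we get

$$\begin{aligned}A_t-\ell^{\pi_t}={}&(1-\kappa_t)\big(\ell^{\pi_t}_{[t]}-\ell^{\pi_t}_{[>t]}\big)-\sum_{j>t}\frac{n_j}n\tilde h^{\pi_t}_{[j]}\\&-\sum_{j\le t}\big(\kappa_j\tilde h_{[j]}^{\pi_j}-\kappa_{j-1}\tilde h_{[j]}^{\pi_{j-1}}\big).\end{aligned}$$

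The first two terms are absent when $t=P$. Evaluate this identity at $x$ and at $w^*$, and subtract. There are three errors to bound.

- **Sampling.** The measure $\pi_t$ is fixed before phase $t$. Given the earlier samples and messages, the two slopes in the first term are averages over uniform subsets of the same remaining pool. The slope of that term has expected norm at most $(u_t/n)(n_t^{-1/2}+u_t^{-1/2})\le3\rho_t$.
- **Remainders.** Lemma 3 and (11) give $|\mathbb E\tilde h_{[j]}^{\pi_i}(x)|\le12\theta_j(\Gamma_i+2\mathbb E\Delta(x))+12\delta_0$. The same bound holds at $w^*$. For the sum over $j>t$, apply (10).
- **Noise.** We have $\mathbb E\|c_t-\nabla A_t\|\le C(\zeta_t+\sum_{j\le t}\kappa_j\zeta_j)$.

Adding these bounds proves (13).

### Step 2: One descent

Let $\pi$ be the result of $\mathrm{Descent}(t,\pi_j,c_j)$, where either $j=t-1\ge1$ or $j=t=P$. Put $D=\mathbb E\int\Delta\,d\pi$. We claim that

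$$D+\mathbb E\Gamma(\pi)\le C(\zeta_t+\theta_t\Gamma_j+\beta_j).\tag{14}$$

Condition on the samples and the transcript before the descent, which fixes $T$. Let $w_i$ and $\tilde g_i$ be its $J_tT$ query points and update vectors. Projection is nonexpansive, so simultaneously for all $x\in\mathcal W$,

$$\sum_i\langle\tilde g_i,w_i-x\rangle\le\frac1{2\eta}+\frac\eta2\sum_i\|\tilde g_i\|^2.$$

The noiseless part of $\tilde g_i$ has norm at most $\sqrt T$. Hence $\mathbb E\|\tilde g_i\|^2\le2Td\sigma_t^2$, and the right side has expectation at most $T\sigma_t\sqrt{2J_td}$.

To remove the noise from the left side, write $w_i-x=(w_i-w_0)+(w_0-x)$. The first part contributes zero in expectation. The second contributes at most the expected norm of the total noise, which is at most $T\sigma_t\sqrt{J_td}$. Dividing by $n_tT$, we obtain for every public point $x$

$$\mathbb E\,\frac1{n_tT}\sum_Q\ \sum_{w\text{ queried by }Q}\ \sum_{i\in Q}\big\langle\nabla h_{z_i}^{\pi_j}(w)+c_j,\,w-x\big\rangle\le C\zeta_t.\tag{15}$$

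Write $h^w_z$ for the remainder associated with the point mass at $w$. Then

$$\langle\nabla h_z^{\pi_j}(w),w-x\rangle=h_z^{\pi_j}(w)-h_z^{\pi_j}(x)+h_z^w(x).$$

All three functions on the right take values in $[0,2]$. Apply Lemma 3 to each of them, averaged over the query points of a piece. Replacing $z_i$ in (15) by an average over $\mathcal S$ then costs at most

$$12\theta_t\big(2\Gamma_j+2D+2\mathbb E\Delta(x)+\mathbb Eh^\pi(x)\big)+36\delta_0.$$

After this replacement, the left side of (15) equals

$$\mathbb E\!\int\!\langle\nabla F(w)+e_j,w-x\rangle\,d\pi(w)=D+\mathbb Eh^\pi(x)-\mathbb E\Delta(x)+\mathbb E\!\int\!\langle e_j,w-x\rangle\,d\pi(w).$$

Both $x$ and $w\sim\pi$ are public points. By (13), the last term has magnitude at most $C\beta_j+CP\theta(D+\mathbb E\Delta(x))$. Since $P\theta$ is small, rearranging gives

$$\tfrac34\big(D+\mathbb Eh^\pi(x)\big)\le\tfrac32\,\mathbb E\Delta(x)+C(\zeta_t+\theta_t\Gamma_j+\beta_j).$$

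A maximizer in the definition of $\Gamma(\pi)$ is a public point. Choosing it as $x$ proves (14).

### Step 3: The recursion

Let $X=\max_{1\le t\le P}\omega_t\Gamma_t$. By (12) and $\Gamma_0=\Gamma_1$,

$$\beta_t\le\zeta_t+\rho_t+\theta_t\Gamma_t+CP(V+X).$$

For $2\le t<P$, (14) therefore gives

$$\Gamma_{t+1}\le C\big(\zeta_t+\zeta_{t-1}+\rho_{t-1}+\theta_t\Gamma_{t-1}+P(V+X)\big).$$

Multiply by $\omega_{t+1}\le\min\{\theta,4\omega_t,16\omega_{t-1}\}$ and use (12). This yields

$$\omega_{t+1}\Gamma_{t+1}\le CV+CP\theta(V+X).$$

For $t\le2$, we have $\omega_t\Gamma_t\le4\theta/n\le4V$. Since $P\theta$ is small, it follows that $X\le CV$.

The last descent has $t=P$ and $\kappa_j\ge1/2$. If $s=m$, then $j=P$ and $\rho_j=0$. Otherwise, $\rho_j\le C\sqrt s/n$. Convexity and (14) give

$$\mathbb E\Delta(\hat w)\le CP\Big(\frac{\theta\sqrt s}n+\frac1\theta\sqrt{\frac{d\lambda}{ms}}\Big)+\frac{C\sqrt s}n\,\mathbf 1\{s>m\}.\tag{16}$$

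### Step 4: The parameters

Let $\bar\theta=\min\{\epsilon,c/\ln n\}$, with $c$ sufficiently small.

If $s_*\le m$, take $s=m$ and $\theta=\min\{\bar\theta,(n\sqrt d/m^{3/2})^{1/2}\}$. Then (16) is at most

$$C\sqrt\lambda\,\ln^2n\,\Big(\alpha+\frac{\sqrt d}{\epsilon m}\Big).$$

If $s_*>m$, take $s=\min\{\lceil s_*\rceil,\lfloor n/2\rfloor\}$ and $\theta=\bar\theta$. By (3), (16) is at most

$$C\sqrt\lambda\,\ln^2n\,\Big(\frac\alpha{\sqrt\epsilon}+\frac{\sqrt{Md}}{\epsilon n}\Big).$$

In both cases, privacy follows from Lemma 3. $\blacksquare$
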